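# Minimax assay-cost exponents for evaluating discriminatory accuracy of risk-scores in multi-phase studies

Claude

*Autonomous unpublished manuscript*

## Summary

Two-phase validation studies measure a complete biomarker panel on a sub-sample of a cohort, and can use partial risk-scores for the remaining subjects. We ask how much more can be gained by measuring only part of the panel on each subject, possibly over several phases. The target is the Area Under the Curve (AUC) of a fixed linear risk-score with $m$ bounded biomarkers. We assume that each assay has unit cost, that a sufficiently large phase-I cohort is free, and that the score has bounded densities in cases and controls.

For equally weighted markers, a fixed total weight and a fixed density bound, we determine the minimax number of assays for every number $K\ge2$ of phases, up to logarithmic factors. Designs that measure complete panels need order $m\epsilon^{-2}$ assays to reach root mean squared error $\epsilon$, whatever the estimator. When $m$ is at least of order $\epsilon^{-2}$, the best $K$-phase design needs $\epsilon^{-2-1/d_K}$, where

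$$d_K=3\cdot 2^{K-1}-2^{\lfloor K/2\rfloor}-2^{\lceil K/2\rceil}=2,\ 6,\ 16,\ 36,\ 80,\ldots$$

When $m$ is at most of order $\epsilon^{-4/3}$, two phases already reach $\epsilon^{-2}$. The upper bounds hold for arbitrary weights and come from a design that first stratifies and then individually matches on partial risk-scores. The lower bounds cover all designs and estimators. The results concern worst-case rates, and the logarithmic factors are not optimized.

## 1. Introduction

Validation of a risk prediction model requires its risk factors to be measured in an independent study. When some of them are expensive biomarkers, a common solution is the two-phase design. Disease status and inexpensive covariates are recorded for a whole cohort, and the biomarkers are assayed for selected cases and controls. Discrimination is then summarized by the AUC, the probability that a random case has a higher risk-score than a random control.

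Inverse probability weighted estimators of accuracy in such studies have been developed by Huang (2016) and Zheng *and others* (2017), among others. Pal Choudhury *and others* (2017) used the additive form of the score to improve on simple weighting. Every subject has a *partial risk-score* computed from phase-I data, and conditioning on it gave substantial gains in their simulations and in a lung cancer application. Recent work considers matching on a phase-I score (Zhang *and others*, 2026) and optimal sampling probabilities for U-statistics (Wang *and others*, 2026). In these approaches, a selected subject supplies all of the missing information.

Additivity can be used further, because any subset of the biomarkers also yields a partial risk-score. Measuring different variables on different subjects goes back to partial and split questionnaire designs (Wacholder *and others*, 1994; Raghunathan and Grizzle, 1995). Estimating a linear score from a few randomly chosen attributes is used in machine learning (Cesa-Bianchi *and others*, 2011). Once markers are sampled in this way, estimating the AUC resembles nested simulation, where multilevel methods (Giles, 2008) combine many crude evaluations with a few accurate ones.

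The closest earlier results come from that literature. Giles and Haji-Ali (2019) estimate the probability that a conditional mean exceeds a threshold. Under smoothness and moment conditions, their cost is $O(\epsilon^{-5/2})$ with preassigned sampling and $O(\epsilon^{-2}\log^2\epsilon)$ with adaptive sampling. Their method can be applied to independent case-control pairs, so we do not claim as new that unrestricted adaptivity permits the exponent 2. Wang *and others* (2022) and Nguyen (2026) prove lower bounds that compare preassigned with fully sequential sampling, for functionals of one distribution of means. These results do not give the cost of the AUC with a limited number of phases. The AUC depends on two unknown distributions, and a measured case can be compared with every measured control.

In this article, we find that cost for every number of phases, up to logarithmic factors, under the assumptions in the Summary. For large panels, the best two-phase design improves on complete-panel designs by a power of $1/\epsilon$, and every additional phase saves a further power. To our knowledge, this trade-off and its lower bound are new.

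Section 2 gives the setting, the main theorem and the design. Section 3 compares the resulting costs, and Section 4 discusses limitations. Complete proofs are in the Supplementary Materials.

## 2. Methods

Let $Z$ be the phase-I covariates and $W=(W_1,\ldots,W_m)\in[0,1]^m$ the biomarkers. The risk-score is

$$S=T+S_{mis},\qquad T=Z\beta_Z,\qquad S_{mis}=\sum_{j=1}^m\beta_jW_j,$$

with known coefficients and $\beta_Z\ne0$. Thus $T$ is the phase-I partial risk-score. The target is $\delta_0=P[S_1>S_0]$, where $S_1$ and $S_0$ are the scores of an independent case and control.

Let $\mathcal P$ contain all pairs of case and control distributions of $(Z,W)$ under which $S_1$ and $S_0$ have densities bounded by a known $L$. The risk factors may be arbitrarily dependent, and the risk model need not be correct. Put

$$b=\sum_{j=1}^m|\beta_j|,\qquad \omega=Lb.$$

The index $\omega$ compares the range of the missing component with the spread of the full score.

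A *$K$-phase design* chooses any finite numbers of independent cases and controls, and observes their status and $Z$ free of charge. It then carries out $r=K-1$ rounds of assays. An assay reveals one marker of one subject. The assays of a round are chosen together, using all earlier data and any independent randomization. The *budget* is a deterministic bound on the total number of assays.

Let $B_K(\epsilon)$ be the least budget for which some $K$-phase design and estimator satisfy $\sup_{\mathcal P}E[(\hat\delta-\delta_0)^2]\le\epsilon^2$. Define

$$\lambda=\log\frac{1+\omega}{\epsilon},\qquad h=\max\left(\epsilon,\frac{\omega}{\sqrt m}\right),\qquad M=\max\left\{1,\min\left(\frac{\omega}{h},\frac{\epsilon^2}{h^3}\right)\right\},\tag{2.1}$$

$$d_K=\max_{1\le t<K}\left(3\cdot2^{K-1}-2^t-2^{K-t}\right).\tag{2.2}$$

The maximum in (2.2) is attained at $t=\lfloor K/2\rfloor$, and $d_K\ge2^K-2$. Throughout, $c$ and $C$ denote positive absolute constants.

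**Theorem 2.1** Suppose $K\ge2$, $m\ge1$, $0<\omega\le\sqrt m$ and $0<\epsilon\le\min(1,\omega)/200$.

(a) For arbitrary weights $\beta_1,\ldots,\beta_m$,
$$B_K(\epsilon)\le C\lambda^{6}\,\frac{\omega^2}{\epsilon^2}\,M^{1/d_K}.$$
A cohort of $C\lambda^3\epsilon^{-2}$ cases and as many controls suffices.

(b) If $\beta_1=\cdots=\beta_m=b/m$, then, however large the cohort,
$$B_K(\epsilon)\ge c\lambda^{-17}\,\frac{\omega^2}{\epsilon^2}\,M^{1/d_K}.$$

Call a design *complete-panel* if every subject who is assayed receives all $m$ assays. This includes the designs of Pal Choudhury *and others* (2017). A standard two-point argument gives the following benchmarks.

**Proposition 2.2** Under the conditions of Theorem 2.1(b), every design needs a budget of at least $c\,\omega^2\epsilon^{-2}$, and every complete-panel design needs at least $c\,m\min(1,\omega)^2\epsilon^{-2}$. Both bounds hold for any number of phases.

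We now describe the design for part (a). Rescale the score so that $L=1$ and $b=\omega$. Replacing $W_j$ by $1-W_j$ where necessary and shifting $T$, we may assume $\beta_j\ge0$. Put $p=\lceil C_0\lambda\rceil$ and $\eta=c_0\epsilon/p$, where $C_0$ is a large and $c_0\le1/32$ a small absolute constant.

*Sampled partial risk-scores:* For $a\le b$, draw $k=\lceil pb^2/a^2\rceil$ marker indices $j_1,\ldots,j_k$ independently with probabilities $\beta_j/b$. We call
$$T+\frac bk\sum_{l=1}^kW_{j_l}$$
a *reading at precision $a$*. It costs at most $2pb^2/a^2$ assays. By Hoeffding's inequality, it is within $a$ of $S$ except with probability at most $2e^{-2p}$.

Let $a_\ell=2^{-\ell}\min(1,b)$, and let $\ell_*$ be the first index with $a_{\ell_*}\le h/16$. For $0\le\ell\le\ell_*$, let $S^{(\ell)}$ be a reading at precision $a_\ell$, with two exceptions. If $b\le1$, take $S^{(0)}=T$, which is free. If $h>\epsilon$, take $S^{(\ell_*)}=S$, which costs $m=b^2/h^2\le b^2/a_{\ell_*}^2$. For a case-control pair, define

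$$\Delta^{(0)}=I(S_1^{(0)}>S_0^{(0)}),\qquad \Delta^{(\ell)}=I(S_1^{(\ell)}>S_0^{(\ell)})-I(S_1^{(\ell-1)}>S_0^{(\ell-1)}).$$

We estimate the means $\mu_\ell=E[\Delta^{(\ell)}]$ in parallel and add the estimates. For $\mu_0$, we average $\Delta^{(0)}$ over $\lceil\eta^{-2}\rceil$ disjoint pairs. For $\ell\ge1$, put

$$a=a_\ell,\qquad G=a^2/\eta^2,\qquad h_0=\min(b,1/G).$$

If $h_0\le a$, we read $\lceil G\rceil$ cases and $\lceil G\rceil$ controls in one round and average $\Delta^{(\ell)}$ over all their pairs.

*Stratification followed by matching:* If $h_0>a$, let $t=\lfloor K/2\rfloor$ and define

$$u_s=2^{r-s}-1\quad(t\le s\le r),\qquad u_{s-1}=2u_s+2^{K-t}\quad(1\le s\le t).\tag{2.3}$$

Then $u_0=d_K$ and $u_r=0$. Set

$$\Lambda=(h_0/a)^{1/d_K},\quad h_s=a\Lambda^{u_s},\quad w=h_{t-1},\quad \pi=Gw,\quad n=\lceil(aw)^{-1/2}\rceil.$$

Note that $\pi\le Gh_0\le1$. Select each interval $[kw,(k+1)w)$, $k\in\mathbb Z$, independently with probability $\pi$, and let $\Omega$ be the union of the selected intervals. Starting from $n$ cases and $n$ controls, proceed as follows.

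1. A subject enters round 1 if $T$ is within $6b$ of $\Omega$.
2. In a round $s<r$, each remaining subject receives a fresh reading at precision $h_s$. The subject is dropped unless the reading is within $6h_s$ of $\Omega$.
3. If $t\le s<r$, the subject is also dropped unless the reading is within $6h_s$ of the round-$s$ reading of some subject of the opposite status.
4. In round $r$, obtain $S^{(\ell)}$ and $S^{(\ell-1)}$ for all remaining subjects.

The estimate is

$$\hat\mu_\ell=\frac1{\pi n^2}\sum_{i,j}\Delta^{(\ell)}_{ij}\,I(S^{(\ell)}_{1i}\in\Omega),\tag{2.4}$$

where the sum is over the case-control pairs that reach round $r$. To obtain a deterministic budget, we cap the cost of the whole procedure and take the median of $2p+1$ independent copies run in parallel.

## 3. Comparison of Designs

In this section the weights are equal, $\omega$ is fixed and $\epsilon\to0$. We write $\approx$ for equality up to powers of $\log(1/\epsilon)$.

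### 3.1 *Size of the panel*

Theorem 2.1 gives

$$B_K(\epsilon)\approx\begin{cases}\epsilon^{-2},& m\le\epsilon^{-4/3},\\ \epsilon^{-2}\,(\epsilon^2m^{3/2})^{1/d_K},& \epsilon^{-4/3}\le m\le\epsilon^{-2},\\ \epsilon^{-2-1/d_K},& m\ge\epsilon^{-2}.\end{cases}$$

Complete-panel designs need order $m\epsilon^{-2}$ assays by Proposition 2.2, and the ordinary empirical AUC already attains that order. Within this class, better weights, imputation or selection rules can therefore improve the worst-case cost only by a constant factor.

Sampling the markers saves essentially the whole factor $m$, within two phases, as long as $m\le\epsilon^{-4/3}$. For larger panels the cost grows again, and this threshold is the same for every fixed $K$. Beyond $m=\epsilon^{-2}$, the size of the panel no longer affects the exponent.

### 3.2 *Number of phases*

Table 1 shows the exponents for a large panel.

Table 1. *Exponent $\rho$ in the minimax cost $\epsilon^{-\rho}$ when $m$ is of order $\epsilon^{-2}$.*

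| Design | Complete panel | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=6$ |
|---|---|---|---|---|---|---|
| $d_K$ | | 2 | 6 | 16 | 36 | 80 |
| $\rho$ | 4 | 5/2 | 13/6 | 33/16 | 73/36 | 161/80 |

The four-phase design illustrates the mechanism. Its finest level has to find a few case-control pairs whose scores differ by about $\epsilon$. Phase II makes about $\epsilon^{-20/16}$ assays on each of $\epsilon^{-13/16}$ subjects. Phase III keeps the $\epsilon^{-3/16}$ subjects in a few narrow strata, and makes $\epsilon^{-30/16}$ assays on each. Phase IV keeps the $\epsilon^{-1/16}$ subjects who have a close match, and makes $\epsilon^{-2}$ assays on each. Every phase costs about $\epsilon^{-33/16}$.

The index $t$ in (2.2) is the round after which matching begins. Matching throughout ($t=1$) and stratifying throughout ($t=K-1$) both give $2^K-2$ in place of $d_K$. From four phases onward, switching halfway is strictly better, and Theorem 2.1(b) shows that no other strategy improves the exponent.

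The constants in Theorem 2.1 do not depend on $K$, so $K$ may grow as $\epsilon\to0$. For $m\ge\epsilon^{-2}$, a budget of $\epsilon^{-2}\lambda^{O(1)}$ is attainable exactly when $\lambda/d_K=O(\log\lambda)$, that is, when

$$K\ge\log_2\lambda-\log_2\log\lambda-O(1).$$

Thus $(1+o(1))\log_2\log(1/\epsilon)$ phases are necessary and sufficient.

## 4. Discussion

We have determined the worst-case exponent of the assay cost of the AUC for every number of phases. The obstacle to the rate $\epsilon^{-2}$ is that the AUC depends on whether fine features of the case and control densities line up. In the populations used for the lower bound, this can be learned only by accurately measuring two subjects with nearly equal scores. Extra phases reduce the cost of finding such subjects.

Random-sign perturbations are a classical device for quadratic functionals (Bickel and Ritov, 1988), and the role of coincidences is familiar from uniformity testing (Paninski, 2008). Doubly exponential schedules for a limited number of rounds go back at least to Valiant (1975). The main new step is Lemma S3.2, which bounds the chance of finding a coincidence when locating a subject more precisely costs more.

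The results have several limitations. The constants and logarithmic factors are large, and we make no claim of savings for a small panel such as the four markers studied by Pal Choudhury *and others* (2017). The cost model does not describe multiplex assays priced per specimen. The gain also requires $\omega^2$ to be small relative to $m$: at $\omega^2=m$, Proposition 2.2 shows that complete panels are optimal up to a constant.

Finally, the least favorable populations have oscillating score densities, and their true risk is not monotone in the score. Assuming smooth densities or a calibrated model may reduce the cost. We have not studied those smaller classes.

## 5. Supplementary Material

The proofs of Theorem 2.1 and Proposition 2.2 follow the references.

# Supplementary Materials

Throughout, $L=1$, $b=\omega$, $r=K-1$, $d=d_K$ and $p=\lceil C_0\lambda\rceil$. The assumptions imply $\epsilon\le h\le\min(1,b)$ and $M\le1/\epsilon\le e^\lambda$. For any fixed $k$, the quantity $p^ke^{k\lambda}e^{-p/4}$ is arbitrarily small when $C_0$ is large, uniformly in the other parameters. We use this to dispose of exponentially small terms.

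## S1. Error and cost of the proposed design

We prove Theorem 2.1(a). We may assume $K\le p$. For larger $K$, use the $p$-phase design, for which $M^{1/d_p}\le2$. Since $h\le a_0$, we have $a_{\ell_*}>h/32\ge\eta$ and $\ell_*<p$. At every level $\ell\ge1$, therefore,

$$G\ge1,\qquad h_0/a=\min(b/a,\eta^2/a^3)\le32M.\tag{S1.1}$$

Each level uses at most $2\eta^{-2}$ cases and as many controls. Different levels may share subjects.

**Step 1: Bounded reading errors.** Generate in advance all readings that the procedure might request. For the analysis, project each reading at precision $a'$ onto $[S-a',S+a']$. There are at most $Cp^2\eta^{-2}$ potential readings, so the probability that any is changed is at most $Cp^2\eta^{-2}e^{-2p}\le1/16$. Until Step 5 we work with the projected readings, and define $\mu_\ell$ from them.

The sum of the $\mu_\ell$ telescopes. It equals $\delta_0$ if $h>\epsilon$. Otherwise,

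$$\Big|\sum_{\ell=0}^{\ell_*}\mu_\ell-\delta_0\Big|\le P[|S_1-S_0|\le2a_{\ell_*}]\le4a_{\ell_*}\le\epsilon/4.\tag{S1.2}$$

For $\ell\ge1$ and $a=a_\ell$,

$$|\Delta^{(\ell)}|\le I(|S_1-S_0|\le4a).\tag{S1.3}$$

Given either subject, the event on the right has probability at most $8a$. The average $U$ of $\Delta^{(\ell)}$ over all pairs from $n$ cases and $n$ controls thus satisfies

$$E[U]=\mu_\ell,\qquad Var[U]\le\frac{128a^2}{n}+\frac{8a}{n^2}.\tag{S1.4}$$

**Step 2: Levels using one round.** Level 0 has variance at most $\eta^2$. Its cost is zero if $b\le1$, and at most $Cpb^2\eta^{-2}$ otherwise.

If $\ell\ge1$ and $h_0\le a$, then $\eta^2\le a^3$, because $b\ge2a$. With $n=\lceil G\rceil$, (S1.4) is at most $136\eta^2$. The cost is at most $CGpb^2/a^2=Cpb^2\eta^{-2}$.

**Step 3: Variance at the other levels.** Suppose $\Delta_{ij}^{(\ell)}I(S_{1i}^{(\ell)}\in\Omega)\ne0$. By (S1.3), the two true scores are within $4a$ of each other and within $5a$ of $\Omega$. Since $a\le h_s\le b$, both subjects pass every selection rule. Hence (2.4) is unchanged if we sum over all $n^2$ pairs.

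Let $U_k$ be the contribution to $U$ from pairs with $S_{1i}^{(\ell)}\in[kw,(k+1)w)$. The intervals are selected independently of the subjects and their readings, so

$$E[\hat\mu_\ell]=\mu_\ell,\qquad Var[\hat\mu_\ell]\le Var[U]+\pi^{-1}\sum_kE[U_k^2].$$

Expand $\sum_kU_k^2$ as a sum over two pairs $(i,j)$ and $(i',j')$. A nonzero term requires $|S_{1i}-S_{1i'}|\le w+2a\le3w$. Its expected absolute value is at most $6w(8a)^2$ if the pairs are disjoint, $(8a)^2$ if they share one subject, and $8a$ if they coincide. Using $1/n\le\sqrt{aw}\le w$, we get

$$\sum_kE[U_k^2]\le C\left(a^2w+\frac{a^2}{n}+\frac a{n^2}\right)\le Ca^2w.$$

The same bound holds for $Var[U]$ by (S1.4). Since $\pi=Gw\le1$, it follows that $Var[\hat\mu_\ell]\le Ca^2/G=C\eta^2$.

**Step 4: Cost at these levels.** For any real $x$ and $y\ge0$,

$$P[\operatorname{dist}(x,\Omega)\le y]\le\pi(2y/w+2).\tag{S1.5}$$

Let $n_s$ be the expected number of subjects in round $s$. By (S1.5), $n_1\le2n\min(1,14Gb)\le28nGh_0$. A subject in round $s\ge2$ has its true score within $7h_{s-1}$ of $\Omega$. For $s\le t$ we have $h_{s-1}\ge w$, so

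$$n_s\le CnGh_{s-1}\le CG(aw)^{-1/2}h_{s-1}\qquad(1\le s\le t).$$

For $s>t$ we have $h_{s-1}\le w$. The true score must also be within $8h_{s-1}$ of that of a subject of the opposite status. Hence

$$n_s\le2n\cdot16\pi\cdot16nh_{s-1}\le CGh_{s-1}/a\qquad(t<s\le r).$$

Each subject in round $s$ costs at most $Cpb^2/h_s^2$, and $G/a^2=\eta^{-2}$. The expected cost of the round is therefore at most

$$Cpb^2\eta^{-2}\times\begin{cases}\Lambda^{u_{s-1}-2u_s-u_{t-1}/2},& s\le t,\\ \Lambda^{u_{s-1}-2u_s},& s>t.\end{cases}$$

By (2.3), $u_{t-1}/2=2^{K-t}-1$ and both exponents equal 1. Summing over rounds and levels and using (S1.1), the expected total cost is at most

$$\bar B=Cp^5b^2\epsilon^{-2}M^{1/d}.$$

**Step 5: A deterministic budget.** The standard deviation of $\sum_\ell\hat\mu_\ell$ is at most $Cp\eta$, which is at most $\epsilon/16$ for small $c_0$. By (S1.2) and Chebyshev's inequality, the error exceeds $\epsilon/2$ with probability at most $1/16$.

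Stop the procedure and return 0 if a round would take its cost above $16\bar B$. By Markov's inequality and Step 1, the capped procedure with the actual readings has error at most $\epsilon/2$ with probability at least $3/4$.

Run $2p+1$ copies on disjoint subjects, and truncate their median to $[0,1]$. By Hoeffding's inequality, the mean squared error is at most $\epsilon^2/4+e^{-p/4}\le\epsilon^2$. The budget is $16(2p+1)\bar B$, and the cohort size is at most $Cp^3\epsilon^{-2}$. ∎

## S2. The two benchmarks

We prove Proposition 2.2. Here and in Section S4, we specify the law of $T$ and take $Z$ to be a function of $T$, which is possible because $\beta_Z\ne0$.

Let $T$ be uniform on $[0,8]$ and independent of the markers, so that the score densities are at most 1. Let the markers be independent Bernoulli variables with mean $1/2$ in controls and $1/2+\tau$ in cases, where $0\le\tau\le\tau_*=76\epsilon/b<1/2$. Write $\delta(\tau)$ for the AUC.

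The distribution function $\Psi$ of $T_0-T_1$ has derivative at least $1/16$ on $[-4,4]$. Let $X$ be $S_{1,mis}-S_{0,mis}$ with the first marker of the case omitted. Then $|E[X]|\le1$ and $Var[X]\le b^2/(2m)\le1/2$, so $P[|X|\le3]\ge7/8$. Since $b/m\le1$,

$$\delta'(\tau)=mE[\Psi(X+b/m)-\Psi(X)]\ge7b/128\ge b/19.$$

Thus $\delta(\tau_*)-\delta(0)\ge4\epsilon$. An estimator with mean squared error at most $\epsilon^2$ distinguishes the two populations with both error probabilities at most $1/4$. By Pinsker's inequality, the Kullback–Leibler divergence of the data law under $\tau_*$ from that under 0 is at least $1/2$.

Each assay contributes at most $4\tau_*^2$ to this divergence, however it is chosen. By the chain rule, the budget is at least $1/(8\tau_*^2)=cb^2\epsilon^{-2}$.

For complete panels, put $b'=\min(1,b)$ and let all markers equal $b'/b$ times a single Bernoulli variable. This is the preceding example with $(m,b)$ replaced by $(1,b')$. The budget must allow $cb'^2\epsilon^{-2}$ subjects to be assayed, at a cost of $m$ each. ∎

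## S3. The cost of finding a matched pair

The exponent in the lower bound comes from the following fact about two sequences.

**Lemma S3.1** Let $\Lambda>1$ and $H>\Lambda^d$. Let $x_0,\ldots,x_r$ and $y_0,\ldots,y_r$ be positive, with $x_0=y_0=H$ and $x_r=y_r=1$. After possibly exchanging the two sequences, there exist $1\le s\le t\le r$ such that

$$\Lambda x_t^2<\max(x_{t-1},y_{t-1}),\qquad \Lambda^2x_t^2y_s^2<y_{s-1}.$$

*Proof.* Call an index $t\ge1$ *slow* if $\max(x_{t-1},y_{t-1})\le\Lambda\min(x_t,y_t)^2$. If all indices after $t$ are slow, backward induction gives $\max(x_t,y_t)\le\Lambda^{2^{r-t}-1}$. Since $2^r-1\le d$, some index is not slow.

Let $t$ be the last such index, and label the sequences so that $x_t\le y_t$. The first inequality holds, and $\Lambda^2x_t^2\le\Lambda^{2^{K-t}}$. If the second failed for all $s\le t$, we would have $y_{s-1}\le\Lambda^{2^{K-t}}y_s^2$ for those $s$. Iterating gives

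$$\log_\Lambda H\le2^t(2^{r-t}-1)+(2^t-1)2^{K-t}=3\cdot2^{K-1}-2^t-2^{K-t}\le d,$$

a contradiction. ∎

We now consider a search problem. Let $H=2^J$ with $1\le J<p$, and let $0<\zeta\le1/H$. Each of finitely many subjects has an independent uniform *address* in $\{0,\ldots,H-1\}$, with binary digits $\xi_0,\ldots,\xi_{J-1}$ in increasing order of significance.

An assay on a subject either returns nothing, or names a digit $j$ and returns a fresh $\pm1$ variable with mean $2^j\zeta(2\xi_j-1)$. Put $k_0=1/(16p\zeta^2)$. A subject is *deep* if it receives more than $k_0$ assays. A *collision* is a pair of distinct deep subjects with the same address.

**Lemma S3.2** For every randomized $r$-round search with budget $B'\le k_0H^{1/d}/(8p^8)$,

$$P[\text{collision}]\le\frac4p+p^6H2^{-p}+2JB'^2e^{-p/2}.$$

*Proof.*

**Step 1: Widths.** Suppose subject $i$ has received $k$ assays by the end of round $t$. Its *width* $x_{it}$ is the largest $x\in\{1,2,4,\ldots,H\}$ with $kx^2\le k_0$, or 1 if there is none. Widths start at $H$ and never increase. Deep subjects end with width 1.

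Put $\nu=4B'/k_0$ and $\Lambda=H^{1/d}/2$, so that $\nu\le\Lambda p^{-8}$. A subject of width $x<H$ has received more than $k_0/(4x^2)$ assays. Therefore

$$\#\{i:x_{it}=x\}\le\nu x^2\qquad(x<H).\tag{S3.1}$$

If $\nu<1$, no subject is deep and we are done. Otherwise $\Lambda\ge p^8\ge2$. Since $H>\Lambda^d$, this gives $r\le d<J<p$.

**Step 2: Conditional laws of the addresses.** Let $\mathcal F_t$ be generated by the randomization, the outcomes of rounds $1,\ldots,t$, and, for each $i$, the dyadic interval of length $x_{it}$ that contains its address. These $\sigma$-fields increase with $t$. The width $x_{it}$ is $\mathcal F_{t-1}$-measurable, because a round is chosen before its outcomes are seen.

For any fixed history, the likelihood factors over subjects and digits. Given $\mathcal F_t$, the undisclosed digits are therefore independent. If the outcomes for digit $j$ of a subject sum to $\Sigma_j$, each value of that digit has conditional probability at most

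$$\tfrac12\exp\{|\Sigma_j|\operatorname{artanh}(2^j\zeta)\}\le\tfrac12\exp(2^{j+1}\zeta|\Sigma_j|).$$

Let $\mathcal E$ be the event that, for every assayed subject, every digit and every $k'\le B'$, the sum of the first $k'$ potential outcomes is within $\sqrt{pk'}$ of its mean given the digit. At most $B'$ subjects are assayed, and each subject's variables can be generated when it is first assayed. By Hoeffding's inequality, $P[\mathcal E^c]\le2JB'^2e^{-p/2}$.

Consider a subject with $k$ assays and width $x\ge2$. Then $\sqrt k\,x\zeta\le1/(4\sqrt p)$, and its undisclosed digits are those with $2^j<x$. On $\mathcal E$ they satisfy $|\Sigma_j|\le\sqrt{pk}+k2^j\zeta\le2\sqrt{pk}$. Hence

$$\sum_{j:\,2^j<x}2^{j+1}\zeta|\Sigma_j|\le4\sqrt{pk}\,x\zeta\le1.$$

So $\mathcal E$ implies, for every $t$, the $\mathcal F_t$-measurable event

$$\mathcal R_t=\big\{P[\text{subject }i\text{ has address }A\mid\mathcal F_t]\le3/x_{it}\text{ for all }i,A\big\}.$$

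**Step 3: Types of collision.** Apply Lemma S3.1 to the widths of a colliding pair. For some ordering $(i,j)$ of the pair and some $s\le t$, the numbers

$$x=x_{it},\qquad y=x_{js},\qquad y'=x_{j,s-1},\qquad z=\max(x_{i,t-1},x_{j,t-1})$$

satisfy

$$\Lambda x^2<z,\qquad\Lambda^2x^2y^2<y'.\tag{S3.2}$$

There are at most $r^2(J+1)^4\le p^6$ such *types* $(s,t,x,y,y',z)$. Fix one, and put

$$\mathcal A=\{i:x_{it}=x\},\qquad\mathcal B=\{j:x_{js}=y,\ x_{j,s-1}=y'\}.$$

By (S3.2), $x,y<H$. Thus $|\mathcal A|\le\nu x^2$ and $|\mathcal B|\le\nu y^2$ by (S3.1).

**Step 4: No interval is crowded.** The set $\mathcal B$ is $\mathcal F_{s-1}$-measurable. Condition on $\mathcal F_{s-1}$ and suppose $\mathcal R_{s-1}$ holds. The number of members of $\mathcal B$ in a given dyadic interval of length $z$ is then a sum of independent indicators, with mean at most $3\nu y^2z/y'$.

Chernoff's bound states that such a sum is at least $R$ with probability at most $2^{-R}$, whenever $R$ is at least six times its mean. Take

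$$R=18\nu y^2z/y'+p.$$

The probability that $\mathcal R_{s-1}$ holds and some dyadic interval of length $z$ contains more than $R$ members of $\mathcal B$ is at most $H2^{-p}$.

**Step 5: Candidate pairs.** Call $(i,j)\in\mathcal A\times\mathcal B$, $i\ne j$, a *candidate* if $\max(x_{i,t-1},x_{j,t-1})=z$ and the two addresses lie in the same dyadic interval of length $z$. The set of candidates is $\mathcal F_{t-1}$-measurable, and it contains every collision of the fixed type. On $\mathcal E$, outside the exceptional event of Step 4, there are at most $\nu x^2R$ candidates.

Given $\mathcal F_{t-1}$, on $\mathcal R_{t-1}$, each candidate has equal addresses with probability at most $3/z$. Consider the event that $\mathcal R_{t-1}$ holds, there are at most $\nu x^2R$ candidates, and one of them has equal addresses. By (S3.2), its probability is at most

$$\frac{3\nu x^2R}{z}=\frac{54\nu^2x^2y^2}{y'}+\frac{3p\nu x^2}{z}\le54\left(\frac\nu\Lambda\right)^2+3p\,\frac\nu\Lambda\le4p^{-7}.$$

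Sum this bound and that of Step 4 over the types, and add $P[\mathcal E^c]$. ∎

## S4. Lower bound for all $K$-phase designs

We prove Theorem 2.1(b). If $M<2p^4$, it follows from Proposition 2.2. Assume $M\ge2p^4$, so that $M=\min(b/h,\epsilon^2/h^3)$.

**Step 1: Parameters.** Let $H=2^J$ be the largest power of two not exceeding $M/p^4$. Then $1\le J<p$. In this section, put

$$G=\left\lceil\frac{h^2}{\epsilon^2}\right\rceil,\qquad Q=\left\lfloor\frac{16}{phGH}\right\rfloor,\qquad v=\frac{16}{GQH}.$$

We have $G\le2h^2/\epsilon^2$ and $hGH\le2/p^4$. Hence $Q\ge1$ and $ph\le v\le2ph$. Also $m\ge(b/h)^2\ge M^2\ge4p$. Put

$$m'=\left\lfloor\frac m{2p}\right\rfloor,\qquad\gamma=\frac{mv}{m'b},\qquad\zeta=2p\gamma,\qquad k_0=\frac1{16p\zeta^2}.$$

Since $m'\ge m/(4p)$, we have $\gamma\le8p^2h/b$. Consequently,

$$H\zeta\le16/p\le1,\qquad v\le\gamma b\le b,\qquad Gk_0\ge\frac{b^2}{4096\,p^7\epsilon^2}.\tag{S4.1}$$

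**Step 2: A family of populations.** There are $GQ$ *blocks*, divided into $G$ *strata* of $Q$ blocks each. A subject with status $D\in\{0,1\}$ has a uniform block $\iota\in\{1,\ldots,GQ\}$ and an independent uniform address $A\in\{0,\ldots,H-1\}$. The pair $(\iota,A)$ is its *cell*. Its phase-I score is

$$T=3b\iota+Dv/2+V,$$

where $V$ is independent and uniform on $[0,v/8]$. Phase I thus reveals the block but says nothing about the address.

A population is indexed by a sign $\sigma_g$ for each stratum and a sign $\theta_0(\iota,A)$ for each cell. For cells in stratum $g$, put $\theta_1(\iota,A)=\sigma_g\theta_0(\iota,A)$. The subject's *sign* is $\theta=\theta_D(\iota,A)$. The subject also has $p$ *parity bits*, uniform on $\{0,1\}^p$ subject to their sum $F$ satisfying $(-1)^F=\theta$.

Assign disjoint groups of $m'$ markers to the $J$ address digits and the $p$ parity bits, and set all other markers to zero. The group of address digit $j$ has *bias* $2^j\zeta$, and each parity group has bias $\gamma$. Given all the bits, the markers are independent Bernoulli variables. In a group with bit $\xi$ and bias $\gamma'$, their mean is $1/2+\gamma'(\xi-1/2)$. All biases are at most $1/2$ by (S4.1).

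By the choice of $\gamma$, there is a constant $s_*$ such that

$$S_{mis}=s_*+v(2pA+F)+Y,$$

where $Y$ has mean zero given the bits. As $v\ge pb/\sqrt m$, Hoeffding's inequality gives, conditionally on the bits,

$$P[|Y|>v/8]\le2\exp\{-mv^2/(32b^2)\}\le2e^{-p^2/32}\le2^{-p}.\tag{S4.2}$$

These populations belong to $\mathcal P$. Indeed, scores from block $\iota$ lie in $[3b\iota,3b\iota+2b]$, so different blocks have disjoint ranges. When $|Y|\le v/8$, an interval of length $v/8$ for $S_{mis}$ is compatible with at most one address. After convolution with the law of $V$, the density of $S$ is therefore at most

$$\frac1{GQ}\cdot\frac8v\left(\frac1H+2^{-p}\right)\le\frac{16}{GQHv}=1.$$

**Step 3: Their AUC.** Take a case and a control, both with $|Y|\le v/8$. If their cells differ, their scores are ordered by block and then by address. If they share a cell, $S_1-S_0$ is within $3v/8$ of $v(F_1-F_0+1/2)$. In that event, $S_1>S_0$ exactly when $F_1\ge F_0$.

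Write $q_k=2^{-p}\binom pk$. Since $P[F=k\mid\theta]=q_k\{1+\theta(-1)^k\}$, within a cell

$$P[F_1\ge F_0]=\alpha_*+\alpha_0\theta_0+\alpha_1\theta_1+\alpha\theta_0\theta_1,$$

with coefficients that depend only on $p$. Vandermonde's identity gives

$$\alpha=\sum_{k\ge l}(-1)^{k-l}q_kq_l=4^{-p}\sum_{j=0}^p(-1)^j\binom{2p}{p+j}=\frac12\,4^{-p}\binom{2p}p\ge\frac1{4\sqrt p}.$$

Also,

$$\alpha_0=\sum_{k\ge l}(-1)^lq_kq_l=4^{-p}\sum_k(-1)^k\binom pk\binom{p-1}k.$$

The last sum is the coefficient of $x^{p-1}$ in $(1-x)(1-x^2)^{p-1}$, so $|\alpha_0|\le2^{-p}$. Replacing $(k,l)$ by $(p-l,p-k)$ shows that $|\alpha_1|=|\alpha_0|$.

Each cell has probability $1/(GQH)$, and the sum of $\theta_0\theta_1$ over cells is $QH\sum_g\sigma_g$. Together with (S4.2), this gives a constant $\delta_*$, free of the signs, such that

$$\Big|\delta_0-\delta_*-\kappa\sum_g\sigma_g\Big|\le4\cdot2^{-p},\qquad\kappa=\frac{\alpha}{G^2QH}=\frac{\alpha v}{16G}.\tag{S4.3}$$

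**Step 4: Subjects with few assays hide their signs.** Let all $\sigma_g$ and $\theta_0(\iota,A)$ be independent fair signs. Fix a $K$-phase design with budget

$$B\le c_1p^{-17}b^2\epsilon^{-2}M^{1/d},\tag{S4.4}$$

where $c_1\le1$ is a small absolute constant. In particular, $B\le e^{3\lambda}$. Markers within a group are independent and identically distributed given the bits, so we may assume that the design reads each group in a fixed order, without repeats.

A subject's *head* consists of the first $\min(\lfloor k_0\rfloor,m')$ markers in each parity group. Let $P_0$ and $P_1$ be the laws of one group's part of the head under the two values of its bit. The Kullback–Leibler divergence per marker is at most $4\gamma^2$. By Pinsker's inequality, $P_0$ and $P_1$ are within total variation distance $\sqrt{2k_0}\,\gamma\le1/2$.

Given the subject's sign $\theta$, the law of its head is

$$\left(\frac{P_0+P_1}2\right)^{\otimes p}+\theta\left(\frac{P_0-P_1}2\right)^{\otimes p}.$$

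The second term has total variation norm at most $2^{-p}$. Define a modified experiment $\tilde P$ by drawing every head from the first term. The remaining parity markers are drawn from their original conditional law given the head and $\theta$. Everything else, including the target $\delta_0$ as a function of the signs, is unchanged.

Couple the two experiments at the first assay of each subject. Since at most $B$ subjects are assayed, the joint laws of the signs and the observed data are within total variation distance $B2^{-p}$.

As in Section S3, a subject is deep if it receives more than $k_0$ assays. Under $\tilde P$, the likelihood of the observed markers of a subject who is not deep does not involve that subject's sign.

**Step 5: Many strata have no collision.** Let $\mathcal C_g$ be the event that two deep subjects of stratum $g$ have the same address. Let $B_g$ be the number of assays spent on that stratum, and put $B'=4B/G$. At most $G/4$ strata have $B_g>B'$.

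Fix $g$, and stop the design before any round that would make $B_g>B'$. Then $\tilde P[\mathcal C_g,\,B_g\le B']$ is at most the probability of $\mathcal C_g$ for the stopped design.

Let $\tilde P_g$ be the variant of $\tilde P$ in which each subject of stratum $g$ has its own independent fair sign. Fix the phase-I data, the randomization, the addresses and a history of outcomes for which $\mathcal C_g$ fails. The deep subjects of stratum $g$ then lie in distinct cells. Averaging the likelihood over the cell signs $\theta_0$ is therefore the same as averaging over a separate fair sign for each of these subjects. Every such configuration has the same probability under $\tilde P$ and $\tilde P_g$. Hence so does $\mathcal C_g$.

Under $\tilde P_g$, the addresses and address markers of stratum $g$ are independent of all the other underlying variables, which can be treated as randomization. The stopped design is thus a search of the kind in Lemma S3.2.

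Since $H\ge M/(2p^4)$ and $d\ge2$, we have $H^{1/d}\ge M^{1/d}/(\sqrt2\,p^2)$. By (S4.1) and (S4.4), $B'\le k_0H^{1/d}/(8p^8)$ when $c_1$ is small. As $H\le e^\lambda$ and $B'\le4e^{3\lambda}$, the bound in the lemma is at most $1/4$ for large $C_0$. For the original design, we conclude that

$$\sum_g\tilde P[\mathcal C_g]\le\frac G4+\frac G4=\frac G2.\tag{S4.5}$$

**Step 6: The risk.** Under $\tilde P$, condition on the observed data, the randomization and all addresses. The prior and the likelihood both factor over strata, so the $\sigma_g$ are conditionally independent. If $\mathcal C_g$ fails, the averaging in Step 5 shows that the likelihood does not involve $\sigma_g$, which therefore remains a fair sign.

By (S4.5), the expected conditional variance of $\kappa\sum_g\sigma_g$ is at least

$$\frac{\kappa^2G}2=\frac{\alpha^2v^2}{512\,G}\ge2^{-14}p\,\epsilon^2\ge9\epsilon^2,$$

provided $C_0$ is large. By (S4.3), every estimator has root mean squared error at least $3\epsilon-4\cdot2^{-p}\ge2\epsilon$ under $\tilde P$.

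We may assume that the estimator takes values in $[0,1]$. By Step 4, its mean squared error in the original experiment, averaged over the signs, is at least

$$4\epsilon^2-B2^{-p}>\epsilon^2.$$

Some population in $\mathcal P$ therefore has mean squared error greater than $\epsilon^2$. No budget satisfying (S4.4) suffices, which proves Theorem 2.1(b). ∎
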